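# Monotone Empirical Risk Minimization: Pluralities and Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The monotone learner of Bousquet, Daniely, Kaplan, Mansour, Moran and Stemmer (2022) rests on one empirical risk minimizer (ERM) that is never hurt by more data: the plurality vote. They ask which other classes have a monotone ERM. We study this question for finite classes and arbitrary losses, among ERMs whose tie-breaking depends only on the set of empirical minimizers, as theirs does.

We prove that plurality votes generate every example. Unless the optimal loss of a class is a signed sum of optimal losses of plurality votes, every such ERM is hurt by doubling the sample, at infinitely many sample sizes. The converse holds whenever some fully supported distribution makes all hypotheses equally good. The monotone way of breaking ties is then unique in expectation.

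For zero/one-valued losses we obtain a statistical characterization of matroids. A class has a monotone ERM of this kind exactly when its undominated hypotheses are the bases of a matroid, after equivalent examples are merged. The ERM is the greedy algorithm with ties ordered at random. Choosing a uniformly random optimal basis instead is monotone only for direct sums of uniform matroids.

## 1 Introduction

Empirical risk minimization is the most basic learning rule, and its expected loss can go up when it receives more data. This paper is about the problems on which that never happens.

> For which learning problems is an ERM never hurt by an additional example?

Bousquet et al. (2022) showed that every multiclass learner can be wrapped into a monotone one. Their key lemma concerns the class $B_h$ of cyclic relabelings of a classifier $h$, and says that a uniformly random empirical minimizer in $B_h$ is monotone. Each example is classified correctly by exactly one member of $B_h$, so this ERM is a plurality vote. They leave open how far the lemma extends beyond that symmetry.

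A small problem shows what the answer looks like. Each example is an edge of a fixed graph, and we want a subgraph that is likely to contain the next edge. Suppose the subgraph must be a spanning tree. Then Kruskal's algorithm, run on the edge counts with ties ordered at random, turns out to be monotone on every graph. A uniformly random tree of maximum count is not. If the subgraph must be a perfect matching of $K_{3,3}$, then no rule that looks only at the set of optimal matchings is monotone.

**Notation.** Let $Z$ be a finite set of examples. A *class* is a finite nonempty set $H\subset\mathbb R^Z$, and the loss of $h\in H$ on $z$ is $1-h(z)$. The class is *zero/one* if $H\subseteq\{0,1\}^Z$. We then identify $h$ with the set of examples that it gets right.

Let $\Omega=(0,\infty)^Z$. For $x\in\mathbb R^Z$ and $A\subseteq Z$, write $x(A)=\sum_{z\in A}x_z$, and put
$$
\Phi_H(x)=\max_{h\in H}\langle h,x\rangle,\qquad H(x)=\{h\in H:\langle h,x\rangle=\Phi_H(x)\}.
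$$
The optimal loss under a distribution $p$ is $1-\Phi_H(p)$. Let $N_n$ be the count vector of $n$ independent examples from $p$. An ERM outputs a possibly random member of $H(N_n)$, and $L_n(p)$ denotes its expected population loss. It is *monotone* if $L_{n+1}(p)\le L_n(p)$ for all $n\ge0$ and all $p$.

### Monotone ERMs

**Definition 1.1.** An ERM is *oblivious* if it fixes a distribution on each nonempty $F\subseteq H$ and draws its output from the one assigned to $H(N_n)$.

This covers uniform tie-breaking, tie-breaking by a fixed or random order, and tie-breaking by a prior or a regularizer.

**Definition 1.2.** A *plurality class* is a nonempty family $\mathcal A$ of pairwise disjoint nonempty subsets of $Z$. A class $H$ is *plural* if there are real coefficients $c_{\mathcal A}$, of either sign, such that
$$
\Phi_H=\sum_{\mathcal A}c_{\mathcal A}\Phi_{\mathcal A}\quad\text{on }\Omega,\qquad\text{where }\Phi_{\mathcal A}(x)=\max_{A\in\mathcal A}x(A).
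$$
The class is *balanced* if $H(p^*)=H$ for some distribution $p^*\in\Omega$.

Classification problems are balanced, because all classifiers are equally good when the labels are uniformly random. So are families of sets of equal size.

**Theorem 1.3 (Pluralities generate all monotone oblivious ERMs).** *Let $H$ be a class.*

1. *If $H$ is not plural, then for every oblivious ERM there is $c>0$ such that, for infinitely many $n$,*
$$
\sup_p\,\bigl(L_{2n}(p)-L_n(p)\bigr)\ge c\,n^{-9/2}.
$$
2. *If $H$ is plural and balanced, then it has a monotone oblivious ERM. Any two such ERMs have the same expected output on every sample.*

For zero/one classes no balance assumption is needed. Call a zero/one class *matroidal* if there are disjoint nonempty sets $(A_e)_{e\in E}$ and a matroid on $E$ such that the inclusion-maximal members of the class are exactly the sets $\bigcup_{e\in B}A_e$, with $B$ a basis.

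**Theorem 1.4 (Matroids).** *A zero/one class has a monotone oblivious ERM if and only if it is matroidal. Otherwise the lower bound in Theorem 1.3 holds.*

For example, the three windows $\{1,2\},\{2,3\},\{3,4\}$ already form a class with no monotone oblivious ERM. The positive side also covers real-valued losses.

**Corollary 1.5 (Sorting by frequency).** *Let $g:2^Z\to\mathbb R$ be submodular with $g(\emptyset)=0$. To each ordering $z_1,z_2,\dots$ of $Z$ associate the hypothesis*
$$
h(z_i)=g(\{z_1,\dots,z_i\})-g(\{z_1,\dots,z_{i-1}\}).
$$
*Sorting by decreasing count, with ties ordered uniformly at random, is a monotone ERM for this class.*

This includes ranking with any decreasing position weights, and the greedy algorithm on any matroid. The next two corollaries show how far the lemma of Bousquet et al. extends if one keeps either its tie-breaking rule or its setting.

**Corollary 1.6 (Uniform tie-breaking).** *Over the bases of a matroid, a uniformly random empirical minimizer is monotone if and only if the matroid is a direct sum of uniform matroids.*

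**Corollary 1.7 (Multiclass classification).** *A class of multiclass classifiers on a finite domain has a monotone oblivious ERM if and only if the domain splits into cells with the following two properties. The class is the product of its restrictions to the cells, and within each restriction any two distinct functions disagree at every point.*

Our negative results concern oblivious ERMs only. We do not classify ERMs that consult the rest of the sample to break ties; see Section 8.

### 1.1 Informal Explanation

**Ties Must Not Drift.** Suppose that several hypotheses are optimal under $p$. As $n$ grows, the ERM may shift probability from one of them to another. This costs nothing under $p$. Now perturb $p$ by $\epsilon$, so that the shift is towards a worse hypothesis. The shift costs an amount of order $\epsilon$, while the data reveal enough about the perturbation to gain only order $\epsilon^2$. So a monotone ERM must have essentially no drift among tied hypotheses.

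**Which Ties Do Not Drift?** For two hypotheses, we need a mean-zero random walk whose chance of being positive does not change with time. This forces the walk to be a majority vote between two sets of examples. When the tied hypotheses span a plane, exactly one new possibility appears: a plurality vote between three sets. Larger ties need no probabilistic analysis, because these two local conditions already determine the global form of $\Phi_H$.

**Why Are Negative Coefficients Harmless?** A difference of decreasing curves need not decrease. However, the improvement of a plurality vote in one step is a weighted sum of squares $(p(A)-p(B))^2$. In a signed sum of votes, the total weight of each square is an average of the amount by which $\Phi_H$ bends across the hyperplane $x(A)=x(B)$. Since $\Phi_H$ is convex, that weight is nonnegative.

### 1.2 Technical Contributions

The proof has three parts.

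1. Section 2 proves the sum-of-squares formula and makes the no-drift principle quantitative.
2. Sections 3 and 4 classify the ties of dimension one and two that do not drift. The leading correction to the central limit theorem can vanish, or be cancelled by tie-breaking, so finer information is needed. In dimension two it comes from an exact identity for a race between three random walks (Lemma 4.2).
3. Section 5 proves a local-to-global statement for piecewise linear functions. Section 6 then extracts the matroid.

### 1.3 Related Work

**Monotone Learning.** The question of monotone consistent rules goes back to Devroye, Györfi and Lugosi (1996), and was revived by Viering, Mey and Loog (2019). Pestov (2022) constructed a monotone universally consistent rule, and Mhammedi (2021) gave a wrapper that is monotone with high probability. These rules, like the wrapper of Bousquet et al. (2022), are not ERMs.

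**Results on ERM.** Loog, Viering and Mey (2019) exhibited non-monotone ERMs for several standard losses. The known monotone examples include majority votes on a fixed partition (Devroye et al., 1996, Problem 6.13), and certain well-specified maximum likelihood estimators (Sellke and Yin, 2025). The closest result to ours is the plurality lemma of Bousquet et al. Our Lemma 2.1 is their argument, written as an identity.

**Matroids and Polytopes.** Theorem 1.4 is a statistical counterpart of the characterization of matroids by the greedy algorithm (Edmonds, 1971). Our use of edges and two-dimensional faces is in the spirit of the characterization by edge directions due to Gelfand, Goresky, MacPherson and Serganova (1987). It is known that matroid polytopes, and more generally base polytopes of submodular functions, are signed Minkowski sums of simplices; see Ardila, Benedetti and Doker (2010). The mean of our tie-breaking rule is the classical Steiner point, which for a base polytope is the Shapley value (Shapley, 1971).

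## 2 General Framework

### 2.1 Walls and Kinks

A *wall* is a hyperplane $W_{A,B}=\{x:x(A)=x(B)\}$, where $A,B\subseteq Z$ are disjoint and nonempty. A wall determines the unordered pair $\{A,B\}$. A point of a linear subspace is *generic* if the only walls through it are those that contain the subspace.

Let $f$ be a continuous function, on $\Omega$ or on $\mathbb R^Z$, that is linear on each region between the walls. Near a generic point $x\in W_{A,B}$,
$$
f(y)=\text{a linear function of }y+\kappa_{A,B}(x)\max\{y(A),y(B)\}.
$$
We call $\kappa_{A,B}(x)$ the *kink* of $f$ at $x$. It depends linearly on $f$, and it is nonnegative when $f$ is convex. For $f=\sum c_{\mathcal A}\Phi_{\mathcal A}$,
$$
\kappa_{A,B}(x)=\sum_{\mathcal A\ni A,B}c_{\mathcal A}\prod_{C\in\mathcal A\setminus\{A,B\}}1[x(C)<x(A)].\tag{1}
$$

### 2.2 A Monotone ERM

**Lemma 2.1 (after Bousquet et al., 2022).** *For a plurality class $\mathcal A$ with uniform tie-breaking,*
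$$
L_n(p)-L_{n+1}(p)=\mathbb E\Bigl[\frac1{|\mathcal A(N_n)|}\sum_{\{A,B\}\subseteq\mathcal A(N_n)}\bigl(p(A)-p(B)\bigr)^2\Bigr].
$$

*Proof.* Let $g(N)$ be the average of $p(A)$ over the leaders $A\in\mathcal A(N)$. Obtain $N_{n+1}$ by adding one example $z$ to $N_n$. The left side is $\mathbb E[g(N_{n+1})-g(N_n)]$.

Condition on a value of $N_{n+1}$ with at least two leaders. If $z$ lies in no leader, deleting it changes nothing. Otherwise $z$ is equally likely to lie in each leader, and deleting it removes that leader. This preserves $g$ on average.

If $N_{n+1}$ has a single leader $A$, deleting $z$ matters only when $z\in A$. The event that $A$ is the single leader and $z\in A$ is exactly the event that $A\in\mathcal A(N_n)$ and $z\in A$. So the left side equals
$$
\mathbb E\sum_{A\in\mathcal A(N_n)}p(A)\bigl(p(A)-g(N_n)\bigr),
$$
which is the stated expression. ∎

> **Algorithm: ERM with Gaussian Tie-Breaking**
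>
> - Input: a class $H$ balanced by $p^*$, and a sample with count vector $N$.
> - Draw independent centered Gaussians $G_z$ with variances $p^*_z$.
> - Output: the hypothesis $h\in H(N)$ that maximizes $\langle h,G\rangle$.

The maximizer is almost surely unique, and the rule is oblivious.

**Proposition 2.2.** *If $H$ is plural and balanced, this ERM is monotone.*

*Proof.* For every class $K$, all vectors $x,y$, and all sufficiently small $\epsilon>0$,
$$
\Phi_K(x+\epsilon y)=\Phi_K(x)+\epsilon\,\Phi_{K(x)}(y).
$$
Apply this at $x=p^*$ to both sides of the identity in Definition 1.2. Since $H(p^*)=H$, we may assume that the identity holds on all of $\mathbb R^Z$, and that the members of each $\mathcal A$ in it have equal $p^*$-mass. Applying it again at $x=N$ gives
$$
\Phi_{H(N)}=\sum_{\mathcal A}c_{\mathcal A}\Phi_{\mathcal A(N)}.\tag{2}
$$

The output is the gradient of (2) at $G$. The variables $G(A)$, $A\in\mathcal A$, are independent and identically distributed. Hence the gradient of $\Phi_{\mathcal A(N)}$ at $G$ is a uniformly random member of $\mathcal A(N)$. Lemma 2.1 now gives
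$$
L_n(p)-L_{n+1}(p)=\mathbb E\sum_{\{A,B\}}\omega_{A,B}(N_n)\bigl(p(A)-p(B)\bigr)^2,
\qquad
\omega_{A,B}(N)=\sum_{\mathcal A:\,A,B\in\mathcal A(N)}\frac{c_{\mathcal A}}{|\mathcal A(N)|}.
$$

It remains to show that $\omega_{A,B}(N)\ge0$. Take whichever of $A,B$ has the smaller $G$-value, and raise its coordinates by a common amount until the two values agree. The resulting vector $y$ has a density on $W_{A,B}$, so it is almost surely generic.

Evaluate the kink of (2) at $y$ using (1). When $A,B\in\mathcal A(N)$, the corresponding product is the indicator that $A$ or $B$ has the largest $G$-value in $\mathcal A(N)$. This has probability $2/|\mathcal A(N)|$. So the expected kink is $2\omega_{A,B}(N)$, and it is nonnegative because $\Phi_{H(N)}$ is convex. ∎

### 2.3 The No-Drift Principle

Fix an oblivious ERM. Let $s(F)\in\operatorname{conv}F$ be the mean of the distribution that it assigns to $F$, and put
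$$
\eta_n=\sup_p\,\bigl(L_{2n}(p)-L_n(p)\bigr)_+.
$$

A *tie* is a set $F=H(x)$ with $x\in\Omega$. Let $V_F$ be the span of the differences of its members, and let $\dim F=\dim V_F$. The set $\Omega_F=\{x\in\Omega:H(x)=F\}$ is relatively open in $V_F^\perp$. Every set $F(y)$ is again a tie, since it equals $H(x+\epsilon y)$ for small $\epsilon>0$.

For $x\in\Omega_F$, let $N^T$ have independent Poisson coordinates with means $Tx_z$, and define
$$
\mu_x(T)=\mathbb E\,s\bigl(F(N^T)\bigr).
$$

**Lemma 2.3.** *Let $a>0$. If $\eta_n=o(n^{-2a-1/2})$, then for every $x\in\Omega$ the function $\mu_x(T)$ converges as $T\to\infty$, with error $o(T^{-a})$.*

*Proof.* After rescaling time, assume that $x=p$ is a distribution. Put $m_n(q)=\mathbb E_q\,s(F(N_n))$. Distinct $h,h'\in F$ satisfy $\langle h-h',p\rangle=0$ and $\langle(h-h')^2,p\rangle>0$. So the Gaussian limit of $(N_n-np)/\sqrt n$ almost surely has a unique maximizer in $F$, and $m_n(p)$ converges.

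Fix $w$ with $w(Z)=0$, and let $q=p+\epsilon w$ for small $\epsilon>0$. Under $q$, Hoeffding's inequality gives $H(N_n)=F(N_n)$ except with probability $O(e^{-cn})$. Since $\langle p,\cdot\rangle$ is constant on $\operatorname{conv}F$,
$$
L_{2n}(q)-L_n(q)=\epsilon\langle w,m_n(q)-m_{2n}(q)\rangle+O(e^{-cn}).
$$
Pinsker's inequality gives $\|m_n(q)-m_n(p)\|=O(\epsilon\sqrt n)$. Therefore
$$
\langle w,m_n(p)-m_{2n}(p)\rangle\le O(\epsilon\sqrt n)+\frac{\eta_n+O(e^{-cn})}{\epsilon}.
$$

Take $\epsilon=\gamma n^{-a-1/2}$ with $\gamma>0$ arbitrarily small, and use both $w$ and $-w$. The inner product is then $o(n^{-a})$. These vectors $w$, together with $p$, span $\mathbb R^Z$, so $m_n(p)-m_{2n}(p)=o(n^{-a})$. Summing over $n,2n,4n,\dots$ shows that $m_n(p)$ is within $o(n^{-a})$ of its limit. Finally, average over a Poisson sample size with mean $T$. ∎

In Sections 3 and 4 we assume that $\eta_n=o(n^{-9/2})$. Say that a function of $T$ *settles* if it converges with error $o(T^{-2})$. By Lemma 2.3, every $\mu_x$ settles. Call a vector *ternary* if its entries lie in $\{-1,0,1\}$.

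## 3 One-Dimensional Ties

**Proposition 3.1.** *Let $F$ be a tie of dimension one, with endpoints $h,h'$. Then $h-h'$ is a multiple of $1_A-1_B$ for disjoint nonempty sets $A,B$, and $s(F)=(h+h')/2$.*

*Proof.* Put $v=h-h'$, and write $s(F)=h'+(\frac12+\rho)v$. For $x\in\Omega_F$, the walk $S_T=\langle v,N^T\rangle$ has mean zero. Its variance and third cumulant per unit time are
$$
\sigma^2=\langle x,v^2\rangle,\qquad m_3=\langle x,v^3\rangle,
$$
with powers taken coordinatewise. Since $\mu_x$ settles, so does
$$
f(T)=\Pr[S_T>0]+\bigl(\tfrac12+\rho\bigr)\Pr[S_T=0].
$$

Suppose first that the entries of $v$ generate a dense subgroup of $\mathbb R$. Then $S_1$ is non-lattice. The one-term Edgeworth expansion (Feller, 1971, Section XVI.4) gives, for integer $T$,
$$
f(T)=\frac12-\frac{m_3}{6\sigma^3\sqrt{2\pi T}}+o(T^{-1/2}).
$$
Thus $\langle x,v^3\rangle=0$ on an open subset of $v^\perp$, so $v^3$ is a multiple of $v$. All nonzero entries of $v$ then have the same absolute value, which contradicts density.

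We may therefore rescale $v$ to have integer entries with greatest common divisor one. Put $\Lambda(\theta)=\sum_zx_z(e^{\theta v_z}-1)$, so that $\mathbb Ee^{\theta S_T}=e^{T\Lambda(\theta)}$. Fourier inversion gives
$$
f(T)=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}e^{T\Lambda(\theta)}\Bigl(\frac1{e^\theta-1}+\frac12+\rho\Bigr)d\theta .
$$
The last factor is the logarithmic derivative of $y(\theta)=2e^{\rho\theta}\sinh(\theta/2)$.

Differentiating in $T$ introduces a factor $\Lambda(\theta)$, which cancels the pole at zero. By periodicity, the contour for $f'(T)$ can then be moved to $[-i\pi,i\pi]$. On that segment $\operatorname{Re}\Lambda<0$ except at zero.

Near zero, use the analytic coordinate $w=\theta+O(\theta^2)$ defined by $\Lambda=\sigma^2w^2/2$, and write $\log(y/w)=e_1w+e_2w^2+e_3w^3+\cdots$. For a small fixed $\epsilon>0$, the saddle-point method gives, up to an exponentially small error,
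$$
f'(T)=\frac1{2\pi i}\int_{-i\epsilon}^{i\epsilon}\frac{\sigma^2w^2}2\,e^{T\sigma^2w^2/2}\Bigl(\frac1w+e_1+2e_2w+3e_3w^2+\cdots\Bigr)dw.
$$
The odd terms vanish. Evaluating the others and integrating from $T$ to infinity, we get
$$
f(T)=f(\infty)+\frac1{\sigma\sqrt{2\pi T}}\Bigl(e_1-\frac{3e_3}{\sigma^2T}\Bigr)+O(T^{-5/2}).
$$
Since $f$ settles, $e_1=e_3=0$.

We have $e_1=\rho-m_3/(6\sigma^2)$, and $\rho$ does not depend on $x\in\Omega_F$. So $v^3-6\rho v^2$ is a multiple of $v$, and $v$ has at most two distinct nonzero entries. As $v$ is orthogonal to a positive vector, these are $a$ and $-b$ for positive integers $a,b$.

Put $D=a-b$ and $P=ab$. Using $\langle x,v\rangle=0$, we find
$$
\frac{w^2}{\theta^2}=1+\frac D3\theta+\frac{D^2+P}{12}\theta^2+\frac{D(D^2+2P)}{60}\theta^3+O(\theta^4).
$$
It follows that
$$
\begin{aligned}
\log\frac w\theta&=\frac D6\theta+\frac{D^2+3P}{72}\theta^2+\frac{D(2D^2+9P)}{3240}\theta^3+O(\theta^4),\\
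\log\frac y\theta&=\rho\theta+\frac{\theta^2}{24}+O(\theta^4).
\end{aligned}
$$
Thus $\rho=D/6$. Substituting $\theta^2=w^2-\frac D3w^3+O(w^4)$ gives
$$
e_3=\frac{D\,(13D^2+36P-45)}{3240}.
$$
If $a\ne b$, then $P\ge2$ and $e_3\ne0$. Hence $a=b$ and $\rho=0$. ∎

## 4 Two-Dimensional Ties

**Proposition 4.1.** *If $F$ is a tie of dimension two, then $\Phi_F$ is a linear combination of functions $\Phi_{\mathcal A}$.*

The proof uses an exact identity. Let $X_1,X_2,X_3$ be independent continuous-time walks on $\mathbb Z$, started at zero. The walk $X_i$ steps up at rate $p_i$ and down at rate $q_i$. Assume that they have a common drift $\delta=p_i-q_i$, and put $\nu_i=p_i+q_i$. We allow $\nu_3=0$.

Let $\chi(t)=1[t>0]+\frac12\,1[t=0]$. At time $T$, define
$$
a_i(k)=\Pr[X_i=k],\qquad \tau=\Pr[X_1=X_2=X_3],\qquad Q_1=\mathbb E\,\chi(X_1-X_2)\chi(X_1-X_3),
$$
and define $Q_2,Q_3$ symmetrically. A dot denotes the derivative in $T$.

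**Lemma 4.2.** $\displaystyle \dot Q_1=-\frac14\sum_k\dot a_1(k)\,a_2(k)\,a_3(k).$

*Proof.* The net flow of probability from $k$ to $k+1$ is $J_i(k)=p_ia_i(k)-q_ia_i(k+1)$. Apply the Poisson identity $\mathbb E[Ng(N)]=\mathbb E[N]\,\mathbb E[g(N+1)]$ to the numbers of up and down steps. This gives
$$
k\,a_i(k)=T\bigl(p_ia_i(k-1)-q_ia_i(k+1)\bigr).
$$
Put $\beta(k)=\frac12(\delta+k/T)$, which is the same for all three walks. Then
$$
J_i(k)+J_i(k-1)=2\beta(k)a_i(k),\qquad J_i(k-1)-J_i(k)=\dot a_i(k).
$$

Let $M_i(k)=\Pr[X_i<k]+\frac12a_i(k)$. We have $\dot M_i=-\beta a_i$ and $Q_1=\sum_ka_1M_2M_3$, so
$$
\dot Q_1=\sum_k\bigl[\dot a_1M_2M_3-\beta a_1(a_2M_3+a_3M_2)\bigr].
$$
The successive differences of $J_1(k)\Pr[X_2\le k]\Pr[X_3\le k]$ sum to zero. Written out, this says
$$
\begin{aligned}
0&=\sum_k\Bigl[\bigl(\beta a_1-\tfrac{\dot a_1}2\bigr)\bigl(M_2+\tfrac{a_2}2\bigr)\bigl(M_3+\tfrac{a_3}2\bigr)-\bigl(\beta a_1+\tfrac{\dot a_1}2\bigr)\bigl(M_2-\tfrac{a_2}2\bigr)\bigl(M_3-\tfrac{a_3}2\bigr)\Bigr]\\
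&=-\dot Q_1-\frac14\sum_k\dot a_1a_2a_3. \qquad ∎
\end{aligned}
$$

**Lemma 4.3.** *Assume $\nu_1,\nu_2>0$, and put $\Delta=\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3$. Then $\tau\sim(2\pi T\sqrt\Delta)^{-1}$, and the following hold.*

1. *If $\nu_3>0$, then $Q_1(T)=Q_1(\infty)+\frac K8\tau+o(1/T)$, where*
$$
K=-\frac{\nu_1(\nu_2+\nu_3)}\Delta+\delta^2\,\frac{2\nu_2\nu_3-\nu_1(\nu_2+\nu_3)}{\Delta^2}.
$$
2. *If $\nu_3=0$ and $\nu_1\ne\nu_2$, then $Q_1+\xi\tau$ does not settle for any constant $\xi$.*

*Proof.* Put $\psi_j(t)=i\delta\sin t-\nu_j(1-\cos t)$ and $t_3=-t_1-t_2$. By Fourier inversion,
$$
\sum_k\dot a_1a_2a_3=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\psi_1(t_1)\,e^{T\sum_j\psi_j(t_j)}\,dt_1dt_2.
$$
The same integral without the factor $\psi_1(t_1)$ equals $\tau$. Substitute $t=r/\sqrt T$. Since $\sum_jr_j^3=3r_1r_2r_3$,
$$
\begin{aligned}
T\sum_j\psi_j(t_j)&=-\frac12\sum_j\nu_jr_j^2-\frac{i\delta\,r_1r_2r_3}{2\sqrt T}+O\Bigl(\frac{|r|^4}T\Bigr),\\
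\psi_1(t_1)&=\frac{i\delta r_1}{\sqrt T}-\frac{\nu_1r_1^2}{2T}+O\Bigl(\frac{|r|^3}{T^{3/2}}\Bigr).
\end{aligned}
$$
The exponential is bounded in modulus by $e^{-c|r|^2}$ on the whole domain, so Laplace's method applies. It gives the asymptotics of $\tau$. In the other integral the leading term is odd and vanishes, leaving
$$
\sum_k\dot a_1a_2a_3=\frac{\tau}{2T}\Bigl(\mathbb E\bigl[-\nu_1r_1^2+\delta^2r_1^2r_2r_3\bigr]+o(1)\Bigr).
$$
Here $r$ is centered Gaussian with $\mathbb Er_j^2=(\nu_k+\nu_l)/\Delta$ and $\mathbb Er_jr_k=-\nu_l/\Delta$, for $\{j,k,l\}=\{1,2,3\}$. By Wick's formula the expectation is $K$. Integrating Lemma 4.2 from $T$ to infinity proves the first item.

For the second item, $\delta=0$ and $X_3\equiv0$. Write $b_j=a_j(0)=e^{-\nu_jT}I_0(\nu_jT)$, where $I_0$ is the modified Bessel function. Then $\tau=b_1b_2$ and $\dot Q_1=-\frac14\dot b_1b_2$. The standard expansion $I_0'(t)/I_0(t)=1-\frac1{2t}-\frac1{8t^2}+O(t^{-3})$ gives
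$$
\frac d{dT}\Bigl(Q_1+\frac\tau8\Bigr)=\frac\tau8\Bigl(\frac{\dot b_2}{b_2}-\frac{\dot b_1}{b_1}\Bigr)=\frac\tau{64T^2}\Bigl(\frac1{\nu_1}-\frac1{\nu_2}\Bigr)+O(T^{-4}).
$$
So $Q_1+\xi\tau$ converges at the exact rate $T^{-2}$ when $\xi=1/8$, and at the exact rate $T^{-1}$ otherwise. ∎

*Proof of Proposition 4.1.* By Proposition 3.1, every edge of the polygon $\operatorname{conv}F$ is parallel to a vector $1_A-1_B$. Note that
$$
|y(A)-y(B)|=2\Phi_{\{A,B\}}(y)-y(A)-y(B),
$$
and that linear functions are combinations of the $\Phi_{\mathcal A}$ with $|\mathcal A|=1$. This proves the proposition for parallelograms. Assume from now on that there are at least three edge directions.

**The possible directions.** Choose two coordinates that are linearly independent on $V_F$. Let $v,w\in V_F$ take the values $(1,0)$ and $(0,1)$ on them. Up to sign, every nonzero ternary vector in $V_F$ is one of $v,w,v+w,v-w$.

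Suppose both $v+w$ and $v-w$ are edge directions. One of $v,w$ is also an edge direction, so both are integral. Since $|v_z|+|w_z|=\max|v_z\pm w_z|\le1$, they have disjoint supports.

Otherwise, after possibly negating $w$, the directions are $v,w,v-w$. Every nonzero pair $(v_z,w_z)$ is then $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

In either event there are ternary vectors $u_1,u_2,u_3$ with disjoint supports, with $u_1,u_2\ne0$, for which one of the following holds.

- **Case I:** $u_3=0$, and the directions are among $u_1,u_2,u_1\pm u_2$.
- **Case II:** $u_3\ne0$, and the directions are $u_1-u_2$, $u_1-u_3$, $u_2-u_3$.

**Decomposing $\Phi_F$.** Write $y_j=\langle u_j,y\rangle$. Up to a linear function and multiples of $|\langle d,y\rangle|$, for the listed directions $d$,
$$
\Phi_F(y)=\begin{cases}c\max\{y_1,y_2,0\}+c'\max\{y_1,-y_2,0\}&\text{in Case I},\\ c\max\{y_1,y_2,y_3\}&\text{in Case II}.\end{cases}\tag{3}
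$$
To see this, regard these functions, modulo linear ones, as functions on a plane. Choose $c$ so that the difference of the two sides has equal kinks on the two rays of the line $y_1=y_2$, and remove that kink with a multiple of $|y_1-y_2|$. In Case I, use $c'$ in the same way on the line $y_1=-y_2$. What remains is continuous and linear on the four sectors cut out by two lines. Such a function is a linear function plus multiples of two absolute values.

**The drift.** For $x\in\Omega_F$, the walks $X_j=\langle u_j,N^T\rangle$ are independent. They have common drift $\delta=\langle u_j,x\rangle$ and rates $\nu_j=\langle u_j^2,x\rangle$.

Suppose that $X_1,X_2,X_3$ are not all equal. By Proposition 3.1, $s(F(N^T))$ is the gradient of $\Phi_F$ at $N^T$, or the average of the two adjacent gradients if $N^T$ lies on a kink. This quantity is linear in $\Phi_F$, so we can compute it term by term. A term $|\langle d,y\rangle|$ contributes $d\,\mathbb E\operatorname{sign}\langle d,N^T\rangle=0$, since $d$ is ternary and orthogonal to $x$. Hence
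$$
\mu_x(T)=\text{const}+\xi\,\tau+\begin{cases}(c+c')Q_1u_1+(c-c')Q_2u_2&\text{in Case I},\\ c\,(Q_1u_1+Q_2u_2+Q_3u_3)&\text{in Case II}.\end{cases}
$$
In Case I we used the symmetry of $X_2$. The vector $\xi$ accounts for the event $X_1=X_2=X_3$, and it depends on neither $T$ nor $x$.

In Case I, a small rescaling of $x$ on the support of $u_1$ stays in $\Omega_F$. So we may assume $\nu_1\ne\nu_2$. Apply Lemma 4.3(2) to a coordinate in the support of $u_1$, and symmetrically to one in the support of $u_2$. This gives $c+c'=c-c'=0$, and (3) has the required form.

In Case II we may assume $c\ne0$. Since $\mu_x$ settles, Lemma 4.3(1) shows that $K$ is determined by $\xi$ and $c$. It is therefore constant on $\Omega_F$.

Suppose that $u_1$ has entries of both signs. Adding a small equal amount to $x$ at one entry of each sign stays in $\Omega_F$, and changes $\nu_1$ but not $\nu_2,\nu_3,\delta$. However, $K$ is a rational function of $\nu_1$ that is nonnegative at zero and tends to $-1$ at infinity. It cannot be constant on an interval.

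So $u_1$ has entries of one sign, and likewise $u_2$ and $u_3$. All three have the sign of $\delta$. Negating all three does not change the edge directions, so we may use (3) with $u_j=1_{A_j}$. Then $\max\{y_1,y_2,y_3\}=\Phi_{\{A_1,A_2,A_3\}}(y)$, as required. ∎

## 5 From Local to Global

The *rank* of a point is the dimension spanned by the normals of the walls through it. Let $\mathcal V$ be the vector space of continuous functions on $\Omega$ with two properties:

- they are linear on each region between the walls;
- near each point of rank at most two, they agree with a linear combination of functions $\Phi_{\mathcal A}$.

**Proposition 5.1.** *The functions $\Phi_{\mathcal A}$ span $\mathcal V$.*

For a plurality class $\mathcal A=\{A_1,\dots,A_r\}$, let $W_{\mathcal A}=\{x:x(A_1)=\dots=x(A_r)\}$. We will use the following observation:
$$
\text{if a wall }W_{A_i,C}\text{ contains }W_{\mathcal A},\text{ then }C\in\mathcal A.\tag{4}
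$$
Indeed, in that case $1_C=\sum_j\gamma_j1_{A_j}$ with $\sum_j\gamma_j=1$, and each $\gamma_j$ must be zero or one.

Fix $f\in\mathcal V$. Kinks are evaluated only at points of $\Omega$.

**Lemma 5.2.** *The kink $\kappa_{A,B}$ is constant on each region cut out of $W_{A,B}\cap\Omega$ by the walls $W_{A,C}$ with $C$ disjoint from $A\cup B$. At a generic point of $W_{\{A,B,C\}}$, the drop in $\kappa_{A,B}$ as $x(C)$ rises past $x(A)$ is symmetric in $A,B,C$.*

*Proof.* Near any point $x$ we have $\Phi_{\mathcal A}=\Phi_{\mathcal A(x)}$. So at a point of rank at most two, we can choose the local representation of $f$ so that each of its classes is tied at $x$. These classes have at most three members. By (1), near such a point $x\in W_{A,B}$,
$$
\kappa_{A,B}(y)=c_{\{A,B\}}+\sum_{C:\,x(C)=x(A)}c_{\{A,B,C\}}\,1[y(C)<y(A)].
$$
Any two generic points of a region can be joined inside it by a path that avoids points of rank three or more. Along that path the sum is empty, which proves the first claim. At a generic point of $W_{\{A,B,C\}}$, the sum has one term by (4), and the drop is $c_{\{A,B,C\}}$. ∎

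We next define kinks of higher order. Let $r\ge2$, and let $x\in W_{\mathcal A}$ be a point at which
$$
x(C)\ne x(A_1)\quad\text{for every }C\notin\mathcal A\text{ disjoint from }A_1\cup A_2.\tag{5}
$$
By (4), every generic point qualifies. By Lemma 5.2, the value of $\kappa_{A_1,A_2}(y)$ for $y$ near $x$ depends only on $I=\{j\ge3:y(A_j)>y(A_1)\}$. Call this value $k_I$, and set
$$
\kappa_{\mathcal A}(x)=\sum_{I\subseteq\{3,\dots,r\}}(-1)^{|I|}k_I.
$$
This function is locally constant wherever (5) holds. For $r\ge3$, its value at a generic point is the drop in $\kappa_{\{A_1,\dots,A_{r-1}\}}$ as $x(A_r)$ rises past $x(A_1)$.

At generic points, $\kappa_{\mathcal A}$ does not depend on the ordering of $\mathcal A$. For $r=2$ this is clear, and for $r=3$ it is Lemma 5.2. For $r\ge4$, it is symmetric in $A_1,\dots,A_{r-1}$ by induction, and in $A_3,\dots,A_r$ by definition. These symmetries generate all permutations.

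**Lemma 5.3.** *If all kinks of order $r+1$ vanish, then each kink of order $r$ is constant.*

*Proof.* The walls that do not contain $W_{\mathcal A}$ meet it in finitely many hyperplanes. If $\kappa_{\mathcal A}$ is not constant, it jumps at a point $x\in\Omega$ that lies on exactly one of them, say $W'$.

Condition (5) must then fail at $x$ for every ordering of $\mathcal A$. So for each pair $i\ne j$ there is a set $C_{ij}\notin\mathcal A$, disjoint from $A_i\cup A_j$, with $x(C_{ij})=x(A_i)$. By (4),
$$
W'=W_{\mathcal A}\cap W_{A_i,C_{ij}}.
$$
In particular, $W'$ contains $1_{\{z\}}-1_{\{z'\}}$ whenever $z,z'$ lie in the same $A_j$. Since $W'\subseteq W_{A_1,C_{12}}$, the set $C_{12}$ either contains or misses each $A_j$.

If it contained $A_j$, then $x(C_{12})=x(A_j)$ and the positivity of $x$ would give $C_{12}=A_j$, which is excluded. Hence $\mathcal A'=\mathcal A\cup\{C_{12}\}$ is a plurality class, and $x$ is a generic point of $W'=W_{\mathcal A'}$. The jump is $\kappa_{\mathcal A'}(x)=0$, a contradiction. ∎

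*Proof of Proposition 5.1.* If $f$ has no nonzero kink, it is linear and we are done. Otherwise let $r\le|Z|$ be the largest order of a nonzero kink. By Lemma 5.3, the kinks of order $r$ are constants.

By (1), the kink $\kappa_{\mathcal A}$ of $\Phi_{\mathcal B}$ vanishes unless $\mathcal A\subseteq\mathcal B$, and equals one when $\mathcal A=\mathcal B$. Therefore
$$
f-\sum_{|\mathcal A|=r}\kappa_{\mathcal A}\Phi_{\mathcal A}
$$
lies in $\mathcal V$ and has no nonzero kink of order $r$ or more. Induction on $r$ completes the proof. ∎

## 6 Zero/One Losses

**Proposition 6.1.** *Every plural zero/one class is matroidal.*

*Proof.* Write $\Phi_H=\sum c_{\mathcal A}\Phi_{\mathcal A}$ on $\Omega$. The gradients of $\Phi_H$ at generic points of $\Omega$ are exactly the maximal members of $H$. They are zero/one vectors and $\Phi_H$ is convex, so every kink $\kappa_{A,B}$ is zero or one.

For a nonempty set $A$ and a generic $x\in\Omega$, define
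$$
d_A(x)=\sum_{\mathcal A\ni A}c_{\mathcal A}\,1[A\notin\mathcal A(x)].
$$
For each $z$ there is a constant $b_z$ such that
$$
\partial_z\Phi_H(x)=b_z-\sum_{A\ni z}d_A(x).\tag{6}
$$
The sum vanishes when $x_z$ is very large, so $b_z\in\{0,1\}$.

Fix $x$ outside $A$, and let $x(A)$ grow from zero to infinity. Then $d_A$ starts at
$$
\lambda_A=\sum_{\mathcal A\ni A,\ |\mathcal A|\ge2}c_{\mathcal A},
$$
which does not depend on $x$, and ends at zero. By (1), it drops by $\kappa_{A,B}$ whenever $x(A)$ passes $x(B)$ for a set $B$ disjoint from $A$. So $d_A$ is always an integer between $0$ and $\lambda_A$.

Call $A$ a *block* if $\lambda_A>0$. If $\kappa_{A,B}$ is nonzero anywhere, then both $A$ and $B$ are blocks. Consequently, if a block $A$ has smaller $x$-mass than every block disjoint from it, then $d_A(x)=\lambda_A\ge1$. By (6), two distinct intersecting blocks cannot both have this property at the same $x$.

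We claim that distinct blocks are disjoint. Suppose first that $A\subsetneq A'$ are blocks. Choose a generic $x$ of order $\epsilon^2$ on $A$, of order $\epsilon$ on $A'\setminus A$, and of order one elsewhere. For small $\epsilon$ both blocks have the property above, a contradiction. So no block properly contains another.

Now suppose that distinct blocks $A,A'$ intersect. Choose $x$ of order $\epsilon$ on $A\cup A'$ and of order one elsewhere. A block that is disjoint from $A$ and lighter than $A$ would lie in $A'\setminus A$, and hence be properly contained in $A'$. So there is none, and the same holds with $A,A'$ exchanged. This is again a contradiction, and the claim follows.

Equation (6) now gives $\partial_z\Phi_H=1-d_A$ for all $z$ in a block $A$. It also shows that $\partial_z\Phi_H$ is constant when $z$ lies in no block. Thus each maximal member of $H$ is the union of a fixed set and some blocks. The fixed set can be added to the matroid as coloops, so we ignore it.

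Let $E$ be the set of blocks, and let $\mathcal B\subseteq2^E$ describe the maximal members of $H$. On the positive orthant, $\Phi_{\mathcal B}$ has kinks only where two coordinates are equal. It is therefore linear on each closed cone of nonnegative vectors whose coordinates are in a given order. For $S,S'\subseteq E$, the vectors $1_{S\cup S'}$ and $1_{S\cap S'}$ lie in one such cone. So $r(S)=\Phi_{\mathcal B}(1_S)$ satisfies
$$
r(S\cup S')+r(S\cap S')=\Phi_{\mathcal B}(1_S+1_{S'})\le r(S)+r(S').
$$
The function $r$ is also integer-valued and nondecreasing, with $0\le r(S)\le|S|$. Hence it is the rank function of a matroid. Its independent sets are the subsets of members of $\mathcal B$, so its bases are the members of $\mathcal B$. ∎

## 7 Wrapping Up

*Proof of Theorem 1.3.* Suppose that the lower bound in the first item fails for some oblivious ERM. Then $\eta_n=o(n^{-9/2})$.

By Proposition 3.1, $\Phi_H$ is linear on each region of $\Omega$ between the walls. Moreover, the edges of $\operatorname{conv}H(x)$ are normal to walls through $x$, so $\dim H(x)$ is at most the rank of $x$. Near $x$ we have $\Phi_H=\Phi_{H(x)}$. Propositions 3.1 and 4.1 therefore give $\Phi_H\in\mathcal V$. By Proposition 5.1, $H$ is plural.

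Existence in the second item is Proposition 2.2. For uniqueness, let $s,s'$ be the mean outputs of two monotone oblivious ERMs. Every set $H(N)$ is a tie, since it equals $H(N+p^*)$. Suppose that $F$ is an inclusion-minimal tie with $s(F)\ne s'(F)$. For $x\in\Omega_F$, the corresponding functions $\mu_x$ differ by
$$
\bigl(s(F)-s'(F)\bigr)\Pr[N^T\perp V_F].
$$
By Proposition 3.1, $V_F$ has a basis of ternary vectors. The probability above is thus the return probability of a nondegenerate mean-zero lattice walk in dimension $\dim F$. By the local central limit theorem, it has order $T^{-(\dim F)/2}$. But Lemma 2.3 applies to both rules with every $a>0$, so the difference converges faster than any power of $T$. This is a contradiction. ∎

*Proof of Corollary 1.5.* By the greedy theorem for submodular functions (Edmonds, 1970), sorting by decreasing $x_z$ maximizes $\langle h,x\rangle$, and for $x\ge0$,
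$$
\Phi_H(x)=\int_0^\infty g(\{z:x_z>t\})\,dt.
$$
The functions $S\mapsto1[S\cap R\ne\emptyset]$, for nonempty $R\subseteq Z$, form a basis of the set functions that vanish at $\emptyset$. Expanding $g$ in this basis gives $\Phi_H(x)=\sum_Rc_R\max_{z\in R}x_z$. So $H$ is plural. It is balanced by the uniform distribution, and Gaussian tie-breaking then orders equal counts uniformly at random. Apply Proposition 2.2. ∎

*Proof of Theorem 1.4.* A class that is not matroidal is not plural, by Proposition 6.1, so Theorem 1.3(1) applies to it.

For a matroidal class, restrict attention to its maximal members. An oblivious ERM for these is also one for the whole class. Apply the preceding proof to the rank function, with $x(A_e)$ in place of $x_e$. It shows that the maximal members form a plural class. Any positive distribution that gives all the sets $A_e$ equal mass balances this class. Proposition 2.2 completes the proof. ∎

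*Proof of Corollary 1.6.* On a direct sum of uniform matroids, greedy with random tie order returns a uniformly random optimal basis. This is monotone by Corollary 1.5.

Every connected matroid that is not uniform has, as a minor, the cycle matroid of a triangle with one edge doubled (Gershkoff and Oxley, 2018). So a matroid $M$ that is not a direct sum of uniform matroids has such a minor. Write it as $M/C\setminus D$, with $C$ independent and $D$ coindependent.

Take counts $3$ on $C$, $1$ on $D$ and $2$ elsewhere. The optimal bases correspond to the five bases of the minor. Exactly one of them avoids both parallel edges. Uniform tie-breaking picks it with probability $1/5$. Greedy picks it when the other two edges come first, which has probability $1/6$. So the two rules have different expected outputs, and uniqueness in Theorem 1.3(2) shows that the uniform rule is not monotone. ∎

*Proof of Corollary 1.7.* Identify each classifier with its graph. All graphs have the same size, so all are maximal. A product of the stated form is matroidal, with one rank-one component for each cell.

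Conversely, suppose that the class is matroidal, and discard the loops. For a point of the domain, consider the elements $e$ such that $A_e$ contains an example at that point. Every basis contains exactly one of them, so they form a component of rank one. Group the points into cells according to this component. The class is the product of its restrictions to these cells. On a cell, the restrictions have the disjoint sets $A_e$ as their graphs, so they disagree at every point. ∎

## 8 Open Questions and Future Research

**Tie-Breaking That Reads the Sample.** An arbitrary ERM can use the counts to estimate the distribution, and then break ties so as to offset the drift. Our proof does not exclude this: it uses that $\rho$ in Section 3 and $\xi$ in Section 4 do not depend on the distribution. Is there a class that is not plural but has a monotone ERM of this more general kind?

**Unbalanced Real-Valued Losses.** The necessary condition in Theorem 1.3 holds for every class. We proved it sufficient for balanced classes and for zero/one classes. Some other plural classes also have monotone ERMs. For example, prediction with absolute loss on $\{1,\dots,k\}$ is a sum of majority votes, one for each threshold. Does every plural class have a monotone oblivious ERM?

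**Infinite Classes.** With infinitely many hypotheses, $\Phi_H$ can be smooth and have no ties. The sample mean under squared loss is monotone in this way. It would be interesting to find one condition on $\Phi_H$ that covers both the smooth and the polyhedral examples.
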